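\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dz}{\,\mathrm{d}z}
\newcommand{\nrm}[1]{\lVert #1\rVert_2}

\title{Short proofs of two GMRES residual estimates\\ based on harmonic Ritz values}
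\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMRES often accelerates once a few eigenvalues have been located by harmonic Ritz values.
For non-singular diagonalizable matrices, Dolean, Marchand, Modave and Raynaud quantified this effect by a spectral and a pseudospectral estimate of the residual reduction between two iterations.
Both require the selected harmonic Ritz values to avoid the part of the spectrum, or the region, on which the estimate is posed.
We derive the two estimates, with the same constants, from one vector identity given by the factor theorem.
Multiplying it by a left eigenvector gives the first estimate, and multiplying it by the resolvent gives the second.
No auxiliary matrix or spectral projector is constructed.
The second proof uses no eigenvectors, and it extends to non-diagonalizable matrices if each removed eigenvalue is counted at least as many times as the size of its largest Jordan block.
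\end{abstract}

\noindent\textbf{Keywords:} GMRES, harmonic Ritz values, superlinear convergence, pseudospectra

\section{Introduction}

Discretized wave problems lead to large linear systems $\A\mathbf{x}=\mathbf{b}$, where $\A\in\C^{N\times N}$ is non-singular and often non-normal.
Such systems are commonly solved with the Generalized Minimal Residual (GMRES) method~\cite{SS}.
Close to a resonance, $\A$ has a few small eigenvalues, and the residual history alternates between plateaus and sharp drops~\cite{DMMR}.
To describe this behavior, one has to compare the residual $\br_{l+m}$ with an intermediate residual $\br_l$.

The usual way to do so is to exchange some roots of the residual polynomial at iteration $l$ for the eigenvalues that they approximate.
This idea goes back to van der Sluis and van der Vorst~\cite{SV} for conjugate gradients.
Van der Vorst and Vuik~\cite{VV} carried it over to GMRES with Ritz values, including for defective matrices, and Cao~\cite{Cao} used harmonic Ritz (HR) values instead.
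Dolean, Marchand, Modave and Raynaud~\cite[Theorems 2.6 and 2.8]{DMMR} obtained two estimates in which a whole group of eigenvalues is removed.
The first one involves the condition numbers of the remaining eigenvalues, and the second one involves the resolvent on a contour around them.
The first is restated in~\cite{DMMR2}. We know of no proofs other than those of~\cite{DMMR}.

Both estimates contain a rational function whose poles are HR values.
This function cannot always be evaluated at $\A$, because an HR value may coincide with a removed eigenvalue.
In~\cite{DMMR}, a substitute matrix is therefore built from an eigendecomposition.
For the second estimate, this matrix is combined with a spectral projector and matched with a contour integral, one eigenvector at a time.

The purpose of this note is to show that these constructions can be avoided by dividing only by scalars.
Its contributions are:
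\begin{itemize}
\setlength{\itemsep}{0pt}
\item to reduce both estimates to a single identity between vectors, which holds for every non-singular matrix;
\item to deduce each estimate from it in a few lines, under the hypotheses of~\cite{DMMR} or weaker ones;
\item to extend the second estimate to non-diagonalizable matrices, when each removed eigenvalue is counted at least as many times as the size of its largest Jordan block, and to show that this condition cannot be omitted.
\end{itemize}
The exchange of roots is taken from the works above, and the identity is a form of the collinearity of shifted residuals~\cite{FG}.
What we add is the observation that this identity does all the remaining work.

Section~\ref{sec:gmres} fixes the notation and recalls the standard facts that are used.
Section~\ref{sec:main} contains the proofs and compares them with the earlier ones.
Section~\ref{sec:conclusion} gives a summary.

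\section{GMRES}\label{sec:gmres}

This section recalls the optimality property of GMRES, two classical formulas for a polynomial of a matrix, and the definition of the HR values.

\subsection{Key ideas}

Let $\br_0=\mathbf{b}-\A\mathbf{x}_0$, and let $\cP_k^1$ be the set of polynomials $p$ with $\deg p\le k$ and $p(0)=1$.
The GMRES residual at iteration $k$ is $\br_k=p_k(\A)\br_0$ for some $p_k\in\cP_k^1$, and
\begin{equation}\label{eq:opt}
  \nrm{\br_k}\le\nrm{p(\A)\br_0}\qquad\text{for all }p\in\cP_k^1 .
\end{equation}
No other property of the method is needed. If $p_k$ is not unique, any choice can be made.

\subsection{Classical convergence results}

Suppose first that $\A=\V\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,\V^{-1}$.
We write $\bv_i$ for the columns of $\V$, $\hv_i^*$ for the rows of $\V^{-1}$, and $\kappa_i:=\nrm{\bv_i}\nrm{\hv_i}$ for the eigenvalue condition numbers.
Then $\hv_i^*\A=\lambda_i\hv_i^*$ and, for every polynomial $g$,
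\begin{equation}\label{eq:eig}
  g(\A)=\sum_{i=1}^N g(\lambda_i)\,\bv_i\hv_i^* .
\end{equation}

For an arbitrary matrix, the resolvent $\R(z):=(z\I-\A)^{-1}$ is a rational function whose poles are the eigenvalues.
The order of the pole at $\lambda$ is the \emph{index} of $\lambda$, that is, the size of its largest Jordan block~\cite[Section I.5]{Kato}.
All indices equal $1$ when $\A$ is diagonalizable.
Integrating $\R(z)=\sum_{j\ge0}z^{-j-1}\A^j$ term by term on a circle of radius $\rho>\nrm{\A}$ gives Cauchy's formula
\begin{equation}\label{eq:cauchy}
  g(\A)=\frac1{2\pi\iu}\int_{|z|=\rho}g(z)\R(z)\dz .
\end{equation}

Together with~\eqref{eq:opt}, formula~\eqref{eq:eig} yields the bound on $\nrm{\br_k}/\nrm{\br_0}$ by eigenvalue condition numbers (see Embree~\cite[Theorem 2.1]{Embree}, who traces it to Joubert), and formula~\eqref{eq:cauchy} yields Trefethen's pseudospectral bound~\cite{Trefethen}.
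The proofs in Section~\ref{sec:main} follow these two classical arguments, with one additional step.

\subsection{Harmonic Ritz values}

\begin{definition}[HR values]
The \emph{harmonic Ritz values} at iteration $l$ are the roots of $p_l$, counted with multiplicity.
\end{definition}

They are non-zero because $p_l(0)=1$. There are $l$ of them unless $\deg p_l<l$, a case that we do not need to exclude.

\section{Convergence results with HR values}\label{sec:main}

We now select $J$ HR values and $J$ eigenvalues, and we estimate $\br_{l+m}$ in terms of $\br_l$.
The following setting is used throughout the section.

\begin{assumption}\label{hyp}
The matrix $\A$ is non-singular, and $l,m,J\ge0$ are integers.
The list $N_J=(\nu_1,\dots,\nu_J)$ consists of HR values at iteration $l$, none of them repeated beyond its multiplicity.
The list $\Lambda_J=(\mu_1,\dots,\mu_J)$ consists of eigenvalues of $\A$, with repetitions allowed.
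\end{assumption}

We denote by $\Lambda_J^c$ the set of eigenvalues that do not appear in $\Lambda_J$, and we set
\[
  n(z):=\prod_{j=1}^J\Bigl(1-\frac z{\mu_j}\Bigr),\qquad
  d(z):=\prod_{j=1}^J\Bigl(1-\frac z{\nu_j}\Bigr),\qquad
  s(z):=\frac{n(z)}{d(z)} .
\]
The function $s$ is called $s_J^l$ in~\cite{DMMR}. A maximum over the empty set is taken to be zero.

Since $d$ divides $p_l$, we can consider the residual obtained by leaving out the $J$ selected roots,
\[
  \bw:=(p_l/d)(\A)\,\br_0 .
\]
Both $\br_l$ and $\br_{l+m}$ will be compared with this vector.

\begin{lemma}\label{lem}
Under Assumption~\ref{hyp}, one has
\begin{equation}\label{eq:exchange}
  \nrm{\br_{l+m}}\le\nrm{q(\A)n(\A)\bw}\qquad\text{for all }q\in\cP_m^1,
\end{equation}
and there is a polynomial $\bh$ with coefficients in $\C^N$ such that
\begin{equation}\label{eq:key}
  d(z)\,\bw=\br_l+(z\I-\A)\,\bh(z)\qquad\text{for all }z\in\C .
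\end{equation}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:exchange} is~\eqref{eq:opt} for $p=q\,n\,(p_l/d)\in\cP_{l+m}^1$.
Identity~\eqref{eq:key} holds because $\br_l=d(\A)\bw$ and $z\I-\A$ divides each $z^j\I-\A^j$, hence also $d(z)\I-d(\A)$.
\end{proof}

It remains to discard the last term of~\eqref{eq:key}. A first way is to multiply by a left eigenvector.

\begin{theorem}[First residual estimate]\label{thm:1}
Let Assumption~\ref{hyp} hold. Suppose that $\A$ is diagonalizable and that no $\nu_j$ belongs to $\Lambda_J^c$.
Then, with $\cI:=\{i:\lambda_i\in\Lambda_J^c\}$,
\[
  \nrm{\br_{l+m}}\le\Bigl(\sum_{i\in\cI}\kappa_i\Bigr)\,
  \max_{i\in\cI}|s(\lambda_i)|\;
  \min_{q\in\cP_m^1}\max_{i\in\cI}|q(\lambda_i)|\;\nrm{\br_l}.
\]
\end{theorem}

\begin{proof}
For $i\in\cI$, multiplying~\eqref{eq:key} at $z=\lambda_i$ by $\hv_i^*$ gives $\hv_i^*\bw=\hv_i^*\br_l/d(\lambda_i)$.
For $i\notin\cI$, one has $n(\lambda_i)=0$. Hence, by~\eqref{eq:eig},
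\begin{equation}\label{eq:sum}
  q(\A)n(\A)\bw=\sum_{i\in\cI}q(\lambda_i)s(\lambda_i)\,\bv_i\hv_i^*\br_l .
\end{equation}
Insert this in~\eqref{eq:exchange}, use $\nrm{\bv_i\hv_i^*\br_l}\le\kappa_i\nrm{\br_l}$, and minimize over $q$.
\end{proof}

\paragraph{Interpretation}
The components of $\bw$ along the remaining eigenvectors are those of $\br_l$ divided by the numbers $d(\lambda_i)$.
The other components may be impossible to recover from $\br_l$, but they are multiplied by zero.
An HR value that coincides with a removed eigenvalue thus requires no special treatment.

\begin{remark}[Link with Cao~\cite{Cao}]
Let $\V_\cI$ and $\hat\V_\cI$ be the matrices with columns $\bv_i$ and $\hv_i$, $i\in\cI$.
The right-hand side of~\eqref{eq:sum} equals $\V_\cI\,\mathrm{diag}\bigl(q(\lambda_i)s(\lambda_i)\bigr)\,\hat\V_\cI^*\br_l$.
The sum of the $\kappa_i$ in Theorem~\ref{thm:1} can therefore be replaced by $\nrm{\V_\cI}\nrm{\hat\V_\cI}\le\nrm{\V}\nrm{\V^{-1}}$.
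This gives the variant stated in~\cite[Remark 2.7]{DMMR} and, for $J=1$, the bound of Cao quoted there.
\end{remark}

A second way is to multiply~\eqref{eq:key} by the resolvent. The last term then becomes a polynomial, which does not contribute to a contour integral.

\begin{theorem}[Second residual estimate]\label{thm:2}
Let Assumption~\ref{hyp} hold. Suppose that each eigenvalue in $\Lambda_J$ is listed at least as many times as its index, which is automatic if $\A$ is diagonalizable.
Let $\Gamma$ be a finite union of disjoint, positively oriented Jordan curves with disjoint interiors and finite total length $\mathcal{L}(\Gamma)$.
Suppose that $\Gamma$ encloses $\Lambda_J^c$, that no $\nu_j$ lies on or inside $\Gamma$, and that $\nrm{\R(z)}\le1/\varepsilon$ on $\Gamma$ for some $\varepsilon>0$. Then
\[
  \nrm{\br_{l+m}}\le\frac{\mathcal{L}(\Gamma)}{2\pi\varepsilon}\,
  \max_{z\in\Gamma}|s(z)|\;
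  \min_{q\in\cP_m^1}\max_{z\in\Gamma}|q(z)|\;\nrm{\br_l}.
\]
\end{theorem}

\begin{proof}
The zeros of $n$ cancel the poles of $\R$ in $\Lambda_J$, so all the poles of $qn\R$ lie inside $\Gamma$.
By the residue theorem, formula~\eqref{eq:cauchy} for $g=qn$ remains valid with $\Gamma$ in place of the circle.
Multiplying~\eqref{eq:key} by $qs\R$ gives $qn\R\bw=qs\R\br_l+qs\bh$, and $qs\bh$ is holomorphic on and inside $\Gamma$. Hence
\[
  q(\A)n(\A)\bw=\frac1{2\pi\iu}\int_\Gamma q(z)n(z)\R(z)\bw\dz
  =\frac1{2\pi\iu}\int_\Gamma q(z)s(z)\R(z)\br_l\dz .
\]
Insert this in~\eqref{eq:exchange}, use $\nrm{\R(z)\br_l}\le\nrm{\br_l}/\varepsilon$, and minimize over $q$.
\end{proof}

\paragraph{Interpretation}
The numerator and the denominator of $s$ have separate roles.
The numerator removes the poles outside $\Gamma$, as in the analysis of outlying eigenvalues by Campbell, Ipsen, Kelley and Meyer~\cite{CIKM}, where the indices also appear.
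The denominator converts $\bw$ into $\br_l$.
For $d=p_l$, identity~\eqref{eq:key} says that $\bh(z)/p_l(z)$ solves the shifted system $(z\I-\A)\mathbf{y}=\br_0$ up to the residual $\br_l/p_l(z)$.
This is the collinearity used by Frommer and Gl\"assner~\cite{FG}.
Relations of this type are also integrated along contours to represent the error in Krylov approximations of matrix functions, see e.g.~\cite{FGS}.

\begin{remark}[Link with Dolean et al.~\cite{DMMR}]
After division by $\nrm{\br_l}$, Theorems~\ref{thm:1} and~\ref{thm:2} contain Theorems 2.6 and 2.8 of~\cite{DMMR}.
As in that paper, a repeated eigenvalue contributes one term $\kappa_i$ for each corresponding column of $\V$.
The further hypotheses made there are not used here: the absence of stagnation, the restriction $l+m<N$ and, in the second estimate, diagonalizability and the requirement that $\Gamma$ enclose no eigenvalue of $\Lambda_J$.

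The polynomial behind~\eqref{eq:exchange} is the one used in~\cite[Lemma 2.5]{DMMR}.
That lemma goes on to define a matrix $\mathbf{S}_J^l$ by cases on the eigenvalues and to factorize a matrix polynomial through it.
Our proof of the first estimate ends with the same eigenvector expansion as in~\cite{DMMR}, and the saving is that this matrix and its factorization are bypassed.
For the second estimate, the argument is different.
The proof in~\cite{DMMR} introduces the spectral projector associated with $\Lambda_J^c$, computes its action on the eigenvectors, relates it to $\mathbf{S}_J^l$ and $\A$, and checks a contour representation on each eigenvector in two cases.
All these steps are replaced by the multiplication of~\eqref{eq:key} by $qs\R$.
\end{remark}

\begin{remark}[Role of the index]
The index condition in Theorem~\ref{thm:2} cannot be omitted. Take $l=m=J=1$, $\Lambda_J=(1)$ and
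\[
  \A=\begin{pmatrix}1&1&0\\0&1&0\\0&0&3\end{pmatrix},\qquad
  \br_0=\begin{pmatrix}0\\1\\1\end{pmatrix}.
\]
The eigenvalue $1$ has index $2$ but is listed once.
The vectors $\br_0$, $\A\br_0=(1,1,3)^T$ and $\A^2\br_0=(2,1,9)^T$ are linearly independent, so $\br_2\ne\mathbf{0}$.
The HR value at iteration $1$ is $\nu_1=\nrm{\A\br_0}^2/\bigl((\A\br_0)^*\br_0\bigr)=11/4$.
Let $\Gamma$ be the circle $|z-3|=\delta$ with $0<\delta<1/4$.
On $\Gamma$, the resolvent of the Jordan block has norm at most $4/7+16/49<1$.
All the other hypotheses therefore hold with $\varepsilon=\delta$, and $\mathcal{L}(\Gamma)/(2\pi\varepsilon)=1$.
As $\delta\to0$, the maximum of $|s|$ on $\Gamma$ stays bounded, while $q(z)=1-z/3$ has modulus $\delta/3$ on $\Gamma$.
The estimate would then force $\br_2=\mathbf{0}$, a contradiction.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The two residual estimates of~\cite{DMMR} follow from the optimality of GMRES and from identity~\eqref{eq:key}.
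\begin{itemize}
\setlength{\itemsep}{0pt}
\item For a non-singular diagonalizable matrix, left eigenvectors turn the identity into the spectral estimate, provided that no selected HR value is a remaining eigenvalue.
\item For any non-singular matrix, the resolvent turns it into the pseudospectral estimate, provided that the selected HR values lie outside the contour and that each removed eigenvalue is listed at least as many times as its index.
\end{itemize}
Like the original statements, these results take the HR values as given.
They do not predict the iteration at which an HR value comes close to an eigenvalue.

\begin{thebibliography}{99}

\bibitem{CIKM}
S.~L. Campbell, I.~C.~F. Ipsen, C.~T. Kelley, and C.~D. Meyer,
\emph{GMRES and the minimal polynomial}, BIT, 36 (1996), pp.~664--675.

\bibitem{Cao}
Z.-H. Cao,
\emph{A note on the convergence behavior of GMRES}, Appl. Numer. Math., 25 (1997), pp.~13--20.

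\bibitem{DMMR}
V.~Dolean, P.~Marchand, A.~Modave, and T.~Raynaud,
\emph{Convergence analysis of GMRES applied to Helmholtz problems near resonances}, arXiv:2505.16345, 2025.

\bibitem{DMMR2}
V.~Dolean, P.~Marchand, A.~Modave, and T.~Raynaud,
\emph{Preconditioning of GMRES for Helmholtz problems with quasimodes}, arXiv:2511.04512, 2025.

\bibitem{Embree}
M.~Embree,
\emph{How descriptive are GMRES convergence bounds?}, arXiv:2209.01231, 2022.

\bibitem{FG}
A.~Frommer and U.~Gl\"assner,
\emph{Restarted GMRES for shifted linear systems}, SIAM J. Sci. Comput., 19 (1998), pp.~15--26.

\bibitem{FGS}
A.~Frommer, S.~G\"uttel, and M.~Schweitzer,
\emph{Efficient and stable Arnoldi restarts for matrix functions based on quadrature}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~661--683.

\bibitem{Kato}
T.~Kato,
\emph{Perturbation Theory for Linear Operators}, Classics in Mathematics, Springer, 1995.

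\bibitem{SS}
Y.~Saad and M.~H. Schultz,
\emph{GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems}, SIAM J. Sci. Stat. Comput., 7 (1986), pp.~856--869.

\bibitem{Trefethen}
L.~N. Trefethen,
\emph{Approximation theory and numerical linear algebra}, in Algorithms for Approximation II, J.~C. Mason and M.~G. Cox, eds., Chapman and Hall, 1990, pp.~336--360.

\bibitem{SV}
A.~van der Sluis and H.~A. van der Vorst,
\emph{The rate of convergence of conjugate gradients}, Numer. Math., 48 (1986), pp.~543--560.

\bibitem{VV}
H.~A. van der Vorst and C.~Vuik,
\emph{The superlinear convergence behaviour of GMRES}, J. Comput. Appl. Math., 48 (1993), pp.~327--341.

\end{thebibliography}

\end{document}
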